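\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}

\newtheorem{lem}{Lemma}
\newtheorem{conj}[lem]{Conjecture}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}
\newtheorem{defi}[lem]{Definition}

\title{Isoperimetric problem for Wishart measures with the trace metric:\\ monotone sets and small sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Wishart measures $(\det X)^\alpha e^{-\tr X}dX$, $\alpha\ge0$, on real or complex positive semidefinite matrices with the trace norm. For every matrix size and every prescribed measure, the set $\{\tr X\le t\}$ has the smallest boundary measure among sets decreasing in the Loewner order, and so does its complement among increasing sets. Moreover, an increasing $1$-Lipschitz function of such a random matrix is distributed as a $1$-Lipschitz function of its trace. The proof rests on a sharp inequality on the sphere, which also shows that centred balls minimise the $L_2$ Gaussian surface area among Lipschitz star bodies. Among arbitrary Borel sets we find extremal ones when the measure is close enough to $0$ or $1$, depending on the dimension and on $\alpha$; this part extends to all proper convex cones. For arbitrary sets of intermediate measure the problem remains open.
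\end{abstract}

\section{Introduction and main results}

Let $\nu$ be a Borel probability measure on a metric space, and let $A^h$ be the set of points at distance less than $h$ from a Borel set $A$. The boundary measure of $A$ is
\[
	\nu^+(A):=\liminf_{h\to0+}\frac{\nu(A^h)-\nu(A)}{h}.
\]
The isoperimetric problem asks for the sets which minimise $\nu^+(A)$ when $\nu(A)$ is prescribed. We call them \emph{extremal}.

The classical solutions are caps on the sphere and half-spaces in Gauss space; see \cite[Chapter 2.1]{Led}. For the $\ell_1$-metric, Bollob\'as and Leader \cite{BL} treated the grid, and Nakajima \cite{Nak} the continuous cube and torus. Strzelecka \cite{Str} proved that for the measure $e^{-x-y}dx\,dy$ on $\R_+^2$ with the $\ell_1$-metric, a triangle $\{x+y\le t\}$ or its complement is extremal. She conjectured the same for $\R_+^n$.

The quadrant is the cone of diagonal positive semidefinite $2\times2$ matrices. In this language the density is $e^{-\tr X}$ and the $\ell_1$-norm is the trace norm. We ask what remains of Strzelecka's theorem when the matrices are no longer required to be diagonal. The measure is then a Wishart distribution, and it is not a product. Concentration for Wishart matrices is usually derived by writing them as squares of matrices with independent entries, as in \cite{GZ}. The Gaussian isoperimetric inequality cannot give the exact answer in this way, since the preimage of $\{\tr X\le t\}$ is a ball and not a half-space. Cabr\'e, Ros-Oton and Serra \cite{CRS} solved the problem in convex cones with homogeneous weights, but their result does not allow the exponential factor. We know of no earlier exact isoperimetric inequality for Wishart measures in the trace norm.

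It is convenient to use notation which makes sense in any cone. Let $\Omega\subset\R^d$, $d\ge2$, be a closed convex cone with non-empty interior, and let $\ell$ be a linear functional positive on $\Omega\setminus\{0\}$. Put
\[
	K:=\Omega\cap\{\ell=1\},\qquad \Delta_t:=\Omega\cap\{\ell\le t\}.
\]
We use the norm whose unit ball is the convex hull of $K\cup(-K)$. Its dual is $\|\xi\|_*=\max_{q\in K}|\langle\xi,q\rangle|$.

\begin{defi}
A set $A\subset\Omega$ is increasing if $A+\Omega\subset A$, and decreasing if $\Omega\setminus A$ is increasing.
\end{defi}

Our main example is the cone of positive semidefinite real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of size $n\ge2$, with $\ell=\tr$. Here $d=n+\beta n(n-1)/2$, the norm is the trace norm, and monotonicity refers to the Loewner order. Let $\nu_\alpha$ be the probability measure on this cone with density proportional to
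\[
	(\det X)^\alpha e^{-\tr X}.
\]
Under all the measures we consider, $\ell$ has a gamma distribution with some shape parameter $N$. For $\nu_\alpha$ we have $N=d+n\alpha$. We write
\[
	M:=N-1,\qquad g(t):=\frac{t^{M}e^{-t}}{\Gamma(N)},\qquad \varphi(t):=\int_0^tg,\qquad I:=g\circ\varphi^{-1}.
\]
Thus $\nu(\Delta_t)=\varphi(t)$ and $\nu^+(\Delta_t)=\nu^+(\Omega\setminus\Delta_t)=g(t)$.

Our main result solves the problem for monotone sets of any measure.

\begin{thm}\label{thm_main}
Let $\nu=\nu_\alpha$ with $\alpha\ge0$, let $A\subset\Omega$ be a Borel set, and let $t>0$.
\begin{enumerate}
\item[(i)] If $A$ is decreasing and $\nu(A)=\nu(\Delta_t)$, then $\nu^+(A)\ge\nu^+(\Delta_t)$.
\item[(ii)] If $A$ is increasing and $\nu(A)=\nu(\Omega\setminus\Delta_t)$, then $\nu^+(A)\ge\nu^+(\Omega\setminus\Delta_t)$.
\end{enumerate}
\end{thm}

The version for functions also covers singular Wishart matrices.

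\begin{thm}\label{thm_fun}
Let the random matrix $W$ either have the law $\nu_\alpha$ with $\alpha\ge-\frac12$, or be equal to $ZZ^*$, where $Z$ is a real or complex $n\times k$ matrix with density proportional to $e^{-\tr ZZ^*}$. Suppose that $f\colon\Omega\to\R$ satisfies
\begin{equation}\label{eq_lip}
	0\le f(X+Y)-f(X)\le\tr Y\qquad\text{for all }X,Y\in\Omega.
\end{equation}
Then $f(W)$ has the same law as $T(\tr W)$ for some non-decreasing $1$-Lipschitz function $T\colon[0,\infty)\to\R$.
\end{thm}

Condition \eqref{eq_lip} means that $f$ is increasing and $1$-Lipschitz in the trace norm. It holds, for example, for the sum of the $j$ largest eigenvalues, for $\log\det(\mathrm{Id}+X)$, and for $\tr(X-B)_+$ with a fixed Hermitian $B$. The conclusion is that any two quantiles of $f(W)$ are at least as close to each other as the corresponding quantiles of $\tr W$. In other words, the trace is the largest of these functions in the dispersive order \cite{SS}.

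The inequality behind both theorems has a meaning in Gauss space. Let $\gamma$ be the standard Gaussian measure on $\R^D$, $D\ge2$, with density $\phi$. For a star body $A$ with a positive Lipschitz radial function and outer normal $\mathbf n$, put
\[
	S_p(A):=\int_{\partial A}\langle x,\mathbf n\rangle^{1-p}\phi(x)\,d\mathcal H^{D-1}(x).
\]
For convex $A$ this is the total mass of the $L_p$ Gaussian surface area measure studied in \cite{Liu}.

\begin{cor}\label{cor_gauss}
If $p\ge2$, then among such star bodies of a given Gaussian measure the centred ball minimises $S_p$. For each $p<2$ this is false when the measure is close enough to $1$.
\end{cor}

Monotonicity can be dropped for very small and very large sets, and here the shape of the cone plays no role.

\begin{thm}\label{thm_small}
Let $\Omega$ be any cone as above and let $\nu$ have density proportional to $w\,e^{-\ell}$ on $\Omega$. Assume that either $w\equiv1$ and $\kappa=0$, or $w$ is positive in the interior, homogeneous of degree $\kappa>0$, and $w^{1/\kappa}$ is concave. Let $N=d+\kappa>2$ and $r\ge1000N^2\log N$. Then every Borel set $A$ with $\nu(A)=\varphi(r)$ or $\nu(A)=1-\varphi(r)$ satisfies $\nu^+(A)\ge g(r)$. Thus $\Delta_r$ and its complement are extremal.
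\end{thm}

This applies to $\nu_\alpha$ for all $\alpha\ge0$, since $\det^{1/n}$ is concave.

In a general cone some restriction on $r$ is needed, even for monotone sets. Take $\Omega=\{x:\max_{i<d}|x_i|\le x_d\}$, $\ell=x_d$ and $w\equiv1$. The function $f=(x_1+x_d)/2$ is increasing and $1$-Lipschitz. It is distributed as the product of $\ell$ and an independent uniform variable on $[0,1]$, so its density is at most $\int\ell^{-1}d\nu=1/(d-1)$. Its sublevel set of measure $\frac12$ therefore beats $\Delta_t$ for large $d$, because $I(\frac12)\sim(2\pi d)^{-1/2}$. Hence Theorem \ref{thm_main} is not a consequence of convexity alone.

For matrices we expect no such restriction, but we have not been able to prove this.

\begin{conj}
For $\nu_\alpha$ with $\alpha\ge0$ and for every value of the measure in $(0,1)$, a set $\Delta_t$ or $\Omega\setminus\Delta_t$ is extremal among all Borel sets.
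\end{conj}

Section \ref{sec_main} starts with a one-dimensional inequality (Lemma \ref{lem_1d}), which we transfer to the sphere by symmetrisation. We then lift the Wishart measure to a Euclidean space, where decreasing sets become star-shaped, and deduce Theorems \ref{thm_main} and \ref{thm_fun} and Corollary \ref{cor_gauss}. In Section \ref{sec_small} we prove Theorem \ref{thm_small} by working with the sections $\{\ell=t\}$, as in \cite{Str}.

\section{Proofs of Theorems \ref{thm_main} and \ref{thm_fun}}\label{sec_main}

We prove the first lemma by showing that its Euler--Lagrange equation has only constant solutions. This strategy is familiar from sharp Sobolev inequalities \cite{GS,BVV}.

\begin{lem}\label{lem_1d}
Let $M>0$, let $[\theta_0,\theta_1]\subset(0,\pi)$, and let $G(\theta)=c\sin^{2M}\theta$ be a probability density on $[\theta_0,\theta_1]$. For every $u\in H^1(\theta_0,\theta_1)$, writing $t=e^{2u}$, we have
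\[
	\mathcal D(u):=\int_{\theta_0}^{\theta_1} g(t)\big(1+u'^2\big)G\,d\theta-I\Big(\int_{\theta_0}^{\theta_1}\varphi(t)G\,d\theta\Big)\ge0.
\]
\end{lem}

\begin{proof}
Fix $L>0$ and minimise $\mathcal D$ over the functions with $|u|\le L$. In this class $g(t)$ is bounded away from zero, so a minimising sequence is bounded in $H^1$. A subsequence converges uniformly and weakly, and by lower semicontinuity its limit $u$ is a minimiser. Since $\mathcal D$ vanishes on constants and $L$ is arbitrary, it suffices to show that $u$ is constant.

Suppose it is not. Then $u$ is non-constant on some component $(a,b)$ of the set $\{\theta\in(\theta_0,\theta_1):|u|<L\}$. Put $y:=u'$ and $\lambda:=I'(\int\varphi(t)G)$. The derivative of $\mathcal D$ in a Lipschitz direction $\zeta$ equals $2\int(\Pi\zeta'+h\zeta)$, where
\[
	\Pi:=Gg(t)y,\qquad h:=Gg(t)\big[(M-t)(1+y^2)-\lambda t\big]\in L^1.
\]
Hence $\Pi'=h$ on $(a,b)$. It follows that $y$ extends continuously to $[a,b]$, and then that $u$ is smooth on $[a,b]$.

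We claim that $y(a)=y(b)=0$. If $|u(a)|<L$, then $a=\theta_0$ and $y(a)=0$ is the natural boundary condition. Let $u(a)=L$, so that $y(a)\le0$. For small $\delta$ the direction $\zeta=-(1-|\theta-a|/\delta)_+/G$ is admissible, and it gives
\[
	0\le\frac1\delta\int_a^{a+\delta}g(t)u'\,d\theta-\frac1\delta\int_{a-\delta}^{a}g(t)u'\,d\theta+o(1)\qquad\text{as }\delta\to0.
\]
The second integral is absent if $a=\theta_0$, and otherwise it equals $\int_{u(a-\delta)}^Lg(e^{2s})ds\ge0$. Therefore $y(a)\ge0$, so $y(a)=0$. The case $u(a)=-L$ and the endpoint $b$ are handled in the same way, with the signs reversed.

Since $t'=2ty$, the equation $\Pi'=h$ reads
\begin{equation}\label{eq_EL}
	y'+2My\cot\theta+M(y^2-1)=t\,(y^2-1-\lambda).
\end{equation}
We differentiate it and use \eqref{eq_EL} once more to eliminate $\lambda$:
\begin{multline*}
	y''+2My'\cot\theta-2M(1+\cot^2\theta)y+2Myy'\\
	=2y\big[y'+2My\cot\theta+M(y^2-1)\big]+2tyy'.
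\end{multline*}
The terms without $y'$ or $y''$ combine into $2My$ times a perfect square. With $U:=t^{M-1}e^{-t}\sin^{2M}\theta$ we obtain
\[
	(Uy')'=2M\,U\,y\,(y+\cot\theta)^2 .
\]
Multiplying by $y$ and integrating by parts gives
\[
	\int_a^bU\big[y'^2+2My^2(y+\cot\theta)^2\big]d\theta=0.
\]
Thus $y\equiv0$ on $(a,b)$, a contradiction.
\end{proof}

We pass to the sphere. Let $D\ge2$, let $J\subset\{1,\ldots,D\}$ be possibly empty, and let $a_i\ge0$ for $i\in J$. Put
\begin{equation}\label{eq_sphere}
	S:=\{\omega\in S^{D-1}:\omega_i\ge0\text{ for }i\in J\},\qquad d\sigma:=c\prod_{i\in J}\omega_i^{a_i}\,d\omega,\qquad 2N=D+\sum_{i\in J}a_i,
\end{equation}
where $\sigma(S)=1$. For $N>1$ let $\mu$ be the probability measure on $[0,\pi]$ with density proportional to $\sin^{2M}\theta$. We need the P\'olya--Szeg\H{o} inequality: if $v$ is Lipschitz on $S$, and $v^*$ is a monotone function on $[0,\pi]$ whose law under $\mu$ is that of $v$ under $\sigma$, then $v^*$ is locally absolutely continuous on $(0,\pi)$ and
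\begin{equation}\label{eq_PS}
	\int_0^\pi|(v^*)'|^2d\mu\le\int_S|\nabla v|^2d\sigma .
\end{equation}
For $J=\emptyset$ this is classical cap symmetrisation \cite{Bae}. It holds in every essentially non-branching $CD(2M,2M+1)$ space, as a consequence of the L\'evy--Gromov inequality \cite{CM}; one applies the result of \cite{MS} to the positive and negative parts of $v$ minus its median. Our $(S,\sigma)$ is such a space. Indeed, $S$ is a convex subset of the sphere. If $a:=\sum a_i>0$, then $\chi=\prod x_i^{a_i/a}$ is concave and $1$-homogeneous, so its spherical Hessian is at most $-\chi$. The generalised Ricci tensor $\operatorname{Ric}-a\nabla^2\chi/\chi$, of dimension $D-1+a=2M+1$, is therefore at least $D-2+a=2M$.

\begin{lem}\label{lem_sphere}
In the setting \eqref{eq_sphere}, every Lipschitz function $t\colon S\to(0,\infty)$ satisfies
\[
	\int_Sg(t)\Big(1+\frac14|\nabla\log t|^2\Big)d\sigma\ge I\Big(\int_S\varphi(t)\,d\sigma\Big).
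\]
\end{lem}

\begin{proof}
If $N=1$, then $g=1-\varphi$ and $I(x)=1-x$, so the claim is obvious. Let $N>1$. Put $u=\frac12\log t$, $V(s)=\int_0^s\sqrt{g(e^{2x})}\,dx$ and $v=V(u)$. Then $|\nabla v|^2=g(t)|\nabla u|^2$. The bounded function $u^*:=V^{-1}(v^*)$ has the same law as $u$, so by \eqref{eq_PS} the left-hand side is at least
\[
	\int_0^\pi g(e^{2u^*})\big(1+|(u^*)'|^2\big)d\mu .
\]
Apply Lemma \ref{lem_1d} to $u^*$ on $[\eps,\pi-\eps]$ and let $\eps\to0$.
\end{proof}

The next lemma is the usual Bartlett decomposition, written in polar coordinates.

\begin{lem}\label{lem_lift}
Let $\nu$ be the law of a matrix $W$ from Theorem \ref{thm_fun}. There are $(S,\sigma)$ as in \eqref{eq_sphere} and a homogeneous quadratic map $Q\colon\R^D\to\Omega$ with $\ell(Q(x))=|x|^2$, such that $\nu$ is the image of $g(t)dt\otimes\sigma$ under $(t,\omega)\mapsto tQ(\omega)$.
\end{lem}

\begin{proof}
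If $W=ZZ^*$, identify $\R^D$ with the space of $n\times k$ matrices and take $Q(x)=xx^*$, $J=\emptyset$. If $\nu=\nu_\alpha$, identify $\R^D$, $D=d$, with the lower triangular matrices with real diagonal, and let $J$ be the set of diagonal positions. The map $Q(x)=xx^*$ is a bijection from the matrices with positive diagonal onto the interior of $\Omega$, and its Jacobian is a constant multiple of $\prod_ix_{ii}^{1+\beta(n-i)}$ (see \cite{FK}). Hence $\nu_\alpha$ is the image of the density $c\prod_ix_{ii}^{a_i}e^{-|x|^2}$, where $a_i=2\alpha+1+\beta(n-i)\ge0$. In both cases we finish by writing $x=\sqrt t\,\omega$.
\end{proof}

Monotonicity enters the proof through the following computation.

\begin{lem}\label{lem_level}
Let $\nu$ be as in Lemma \ref{lem_lift} and let $\eps>0$. Let $f$ be a smooth function with $\langle\nabla f(X),Y\rangle\ge\eps\ell(Y)$ for all $X,Y\in\Omega$, and put $F(s):=\nu(f\le s)$. Then
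\begin{equation}\label{eq_coarea}
	\int\|\nabla f\|_*\,d\nu\ge\int_{f(0)}^\infty I(F(s))\,ds.
\end{equation}
If in addition $\|\nabla f\|_*\le1$ on $\Omega$, then $F'\ge I(F)$ on $(f(0),\infty)$.
\end{lem}

\begin{proof}
For $s>f(0)$ and $\omega\in S^{D-1}$ the equation $f(tQ(\omega))=s$ has a unique solution $t=t(s,\omega)>0$. It is smooth by the implicit function theorem, and $F(s)=\int_S\varphi(t)d\sigma$.

Fix $(s,\omega)$ and let $\xi:=\nabla f(tQ(\omega))$. Define a symmetric $D\times D$ matrix $B$ by $\langle Bx,x\rangle=\langle\xi,Q(x)\rangle$. Since $Q$ maps the unit sphere into $K$, the eigenvalues of $B$ lie in $[\eps,\|\xi\|_*]$. In particular $|B\omega|^2\le\|\xi\|_*q$, where $q:=\langle B\omega,\omega\rangle$. Differentiating the equation for $t$ in $s$ and along the sphere, we get
\[
	q\,\partial_st=1,\qquad q\,\nabla t+2t\,(B\omega-q\omega)=0.
\]
Therefore
\[
	1+\frac14|\nabla\log t|^2=1+\frac{|B\omega|^2-q^2}{q^2}\le\frac{\|\xi\|_*}q=\|\xi\|_*\,\partial_st .
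\]
By Lemma \ref{lem_sphere},
\[
	\int_S\|\nabla f(tQ(\omega))\|_*\,g(t)\,\partial_st\,d\sigma\ge I(F(s)).
\]
Integration over $s$ gives \eqref{eq_coarea}. The last assertion follows because $F'(s)=\int_Sg(t)\partial_st\,d\sigma$.
\end{proof}

We also record a standard approximation, valid in any cone.

\begin{lem}\label{lem_approx}
Let $\nu$ be absolutely continuous, and let $A$ be a non-empty Borel set with $\nu^+(A)<\infty$. Let $C=A$ or $C=\Omega\setminus A$. Then there are Lipschitz functions $f_j\colon\Omega\to[0,1]$ such that $f_j\to\ind_C$ $\nu$-almost everywhere and $\limsup_j\int\|\nabla f_j\|_*d\nu\le\nu^+(A)$.
\end{lem}

\begin{proof}
Let $h_j\to0$ realise the lower limit defining $\nu^+(A)$, and put $f_j=(1-\dist(\cdot,A)/h_j)_+$. Almost everywhere, $\|\nabla f_j\|_*$ is at most $1/h_j$ and vanishes outside $A^{h_j}\setminus A$. Moreover $f_j\to\ind_{\overline A}$, and $\nu(\overline A\setminus A)=0$ because $\nu^+(A)<\infty$. For the complement take $1-f_j$.
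\end{proof}

Fix a smooth probability density $\psi$ with compact support in the interior of $\Delta_1$, and write
\[
	P_\eps f(X):=\int f(X+\eps Y)\psi(Y)\,dY,
\]
where $f$ is extended by zero outside $\Omega$. For locally bounded Borel $f$ this is a smooth function. Its values on $\Omega$ involve only the values of $f$ inside $\Omega$.

\begin{proof}[Proof of Theorem \ref{thm_main}]
We may assume that $\nu^+(A)<\infty$. Let $C$ be the increasing one of the sets $A$, $\Omega\setminus A$. In both cases $\nu(C)=1-\varphi(t)$. Take $f_j\to\ind_C$ from Lemma \ref{lem_approx}.

The determinant is increasing on $\Omega$ and $\alpha\ge0$. Hence for $X\in\Omega$ and $Y\in\Delta_1$ the density of $\nu$ at $X$ is at most $e^\eps$ times its density at $X+\eps Y$, and so
\[
	\int\|\nabla P_\eps f_j\|_*\,d\nu\le e^\eps\int\|\nabla f_j\|_*\,d\nu .
\]
Placing the derivative on $\psi$ shows that $\nabla P_\eps f_j\to\nabla P_\eps\ind_C$ pointwise. By Fatou's lemma, $\int\|\nabla P_\eps\ind_C\|_*d\nu\le e^\eps\nu^+(A)$.

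The function $P_\eps\ind_C$ is increasing on $\Omega$, so Lemma \ref{lem_level} applies to $u_\eps:=P_\eps\ind_C+\eps\ell$. Since $I(0)=0$, it yields
\[
	e^\eps\nu^+(A)+\eps\ge\int_0^1I\big(\nu(u_\eps\le s)\big)ds.
\]
As $\eps\to0$ we have $u_\eps\to\ind_C$ in $L^1(\nu)$, so $\nu(u_\eps\le s)\to\varphi(t)$ for every $s\in(0,1)$. Thus $\nu^+(A)\ge I(\varphi(t))=g(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fun}]
By \eqref{eq_lip}, the function $f_\eps:=(1-\eps)P_\eps f+\eps\ell$ satisfies all the assumptions of Lemma \ref{lem_level}, and $f_\eps\to f$ pointwise on $\Omega$. Let $F_\eps$ be the distribution function of $f_\eps(W)$. The map $\varphi^{-1}\circ F_\eps$ takes $(f_\eps(0),\infty)$ onto $(0,\infty)$, and its derivative is $F_\eps'/I(F_\eps)\ge1$. Its inverse $T_\eps$ is therefore increasing and $1$-Lipschitz, and $f_\eps(W)$ has the law of $T_\eps(\tr W)$. Since $T_\eps(0+)=f_\eps(0)$ stays bounded, a subsequence of $T_\eps$ converges locally uniformly as $\eps\to0$. The limit is the required $T$.
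\end{proof}

\begin{rem}
The proofs used only Lemma \ref{lem_lift} and, for Theorem \ref{thm_main}, the monotonicity of the weight. Hence they also apply to the exponential measure on the Lorentz cone $\{(x,y,z)\in\R_+^2\times\R^k:|z|^2\le xy\}$ with $\ell=x+y$. There one takes $Q(a,b,\zeta)=(a^2,b^2+|\zeta|^2,a\zeta)$, whose Jacobian is $4a^{k+1}b$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor_gauss}]
Let $\rho$ be the radial function of $A$, and put $t=\rho^2/2$ and $N=D/2$. With $\sigma$ the uniform probability measure on $S^{D-1}$,
\[
	\gamma(A)=\int\varphi(t)\,d\sigma,\qquad S_p(A)=\int\rho^{2-p}g(t)\big(1+|\nabla\log\rho|^2\big)^{p/2}d\sigma .
\]
So the case $p=2$ is Lemma \ref{lem_sphere}. For $p>2$, H\"older's inequality gives $S_2\le S_p^{2/p}S_0^{1-2/p}$, with equality for centred balls. Among sets of a given measure, $S_0(A)=\int_A(D-|x|^2)d\gamma$ is largest for the centred ball. This proves the first claim.

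For the second, take $\log\rho=\log R+\eps\omega_1+c_\eps$, with the constant $c_\eps=O(\eps^2)$ chosen to keep $\gamma(A)$ fixed. Since $\int|\nabla\omega_1|^2d\sigma=(D-1)\int\omega_1^2d\sigma=(D-1)/D$, a second order expansion gives
\[
	S_p(A)=S_p(RB_2^D)\Big(1+\frac{\eps^2}{2D}\big[p(p-1)-(2-p)R^2\big]+o(\eps^2)\Big).
\]
For $p<2$ the expression in square brackets is negative when $R$ is large.
\end{proof}

\section{Proof of Theorem \ref{thm_small}}\label{sec_small}

The measure $\nu$ is the image of $g(t)dt\otimes\tau$ under $(t,p)\mapsto tp$, where $\tau$ is the probability measure on $K$ with density proportional to $w$. By the Borell--Brascamp--Lieb inequality \cite{Bor,BrL}, the set function $\tau^{1/M}$ is concave under Minkowski combinations of non-empty subsets of $K$. Put
\[
	\Theta(x):=M\big(x^{1-1/M}-x\big),\qquad 0\le x\le1.
\]
As $M>1$, this function is continuous and vanishes at $0$ and $1$. Moreover $\Theta(x)\ge x\log(1/x)\ge x(1-x)$.

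Strzelecka \cite{Str} observed that the Brunn--Minkowski inequality controls the growth of a section away from the vertex, and that passing to the complement controls its growth towards the vertex. We use an infinitesimal form of this observation.

\begin{lem}\label{lem_section}
Every Lipschitz function $F\colon K\to[0,1]$ satisfies
\[
	\int_K\max_{q\in K}\langle\nabla F(p),p-q\rangle\,d\tau(p)\ge\int_0^1\Theta\big(\tau(F>s)\big)ds.
\]
\end{lem}

\begin{proof}
Let $F_\eps(p):=\sup\{F(p'):p=(1-\eps)p'+\eps q,\ p',q\in K\}$. Then $\{F_\eps>s\}=(1-\eps)\{F>s\}+\eps K$. If $x=\tau(F>s)>0$, the measure of this set is at least $((1-\eps)x^{1/M}+\eps)^M\ge x+\eps\Theta(x)$, and the last bound is trivial for $x=0$. Integrating over $s$, we see that $\int(F_\eps-F)/\eps\,d\tau$ is at least the right-hand side in the lemma. The quotients $(F_\eps-F)/\eps$ are bounded. As $\eps\to0$ they converge to the integrand on the left at every interior point of differentiability.
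\end{proof}

Suppose that $\nu^+(A)<\infty$, and let $C=A$ or $C=\Omega\setminus A$. Define
\[
	b(t):=\tau\{p\in K:tp\in C\},\qquad E:=\nu^+(A)+\int_0^\infty g'b\,dt .
\]

\begin{lem}\label{lem_excess}
We have $gb\le\nu(C)+\nu^+(A)$ almost everywhere, and
\begin{equation}\label{eq_E1}
	E\ge\int_0^\infty\frac gt\,b(1-b)\,dt.
\end{equation}
Moreover, for every Lipschitz function $\eta\colon[0,\infty)\to[0,1]$,
\begin{equation}\label{eq_E2}
	E\ge\int_0^\infty\Big(2(\eta g)'b+\frac{\eta g}t\,\Theta(b)\Big)dt.
\end{equation}
\end{lem}

\begin{proof}
Take $f_j\to\ind_C$ from Lemma \ref{lem_approx} and put
\[
	b_j(t):=\int_Kf_j(tp)\,d\tau,\qquad v_j(t):=\int_K\|\nabla f_j(tp)\|_*\,d\tau .
\]
Then $b_j\to b$ and $b_j'(t)=\int\langle\nabla f_j(tp),p\rangle d\tau$ almost everywhere. Apply Lemma \ref{lem_section} to $p\mapsto f_j(tp)$ and to $p\mapsto1-f_j(tp)$. Since $|\langle\nabla f_j,q\rangle|\le\|\nabla f_j\|_*$ for $q\in K$, for almost every $t$ we get
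\[
	v_j+b_j'\ge\Theta_j^+/t,\qquad v_j-b_j'\ge\Theta_j^-/t .
\]
Here $\Theta_j^\pm(t)$ are the corresponding right-hand sides in Lemma \ref{lem_section}. They are non-negative and uniformly bounded, and $\Theta_j^+\to\Theta(b)$, $\Theta_j^-\to\Theta(1-b)$ almost everywhere.

As $-g'\le g$, we have $-(gb_j)'\le gb_j+gv_j$. Integrating over $(t,\infty)$ and letting $j\to\infty$ gives the first claim.

Integration by parts shows that $\limsup_j\int g(v_j-b_j')\le E$. Now \eqref{eq_E1} follows from $v_j-b_j'\ge\Theta_j^-/t$. Similarly, \eqref{eq_E2} follows from
\[
	v_j-b_j'\ge\eta\,(v_j-b_j')\ge\eta\,(-2b_j'+\Theta_j^+/t)
\]
after another integration by parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_small}]
Choose $C\in\{A,\Omega\setminus A\}$ with $\nu(C)=\int_r^\infty g$. We may assume that $\nu^+(A)\le g(r)$. Since $\int gb=\nu(C)$, we can define
\[
	m:=\int_0^rgb=\int_r^\infty g(1-b).
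\]
Put also
\[
	L_-:=M\int_0^rgb\Big(\frac1t-\frac1r\Big)dt,\qquad L_+:=M\int_r^\infty g(1-b)\Big(\frac1r-\frac1t\Big)dt.
\]
From $g'=(M/t-1)g$ we get $g(r)+\int g'b=\int g'(b-\ind_{(r,\infty)})=L_-+L_+$. So we have to prove that
\[
	L_-+L_+\le E.
\]
We will use that $-g'\ge g/2$ on $[r,\infty)$, and hence $\int_t^\infty g\le2g(t)$ for $t\ge r$. The assumption on $r$ also implies $r\ge40MN\log(49r)$ and $r\ge81M$.

{\bf Step 1: sections far below $r$.} Let
\[
	r_1:=r-\frac r{40M},\qquad r_2:=r_1+\log(1+48r),\qquad\delta:=\frac1{48r}.
\]
Then $r-r_2\ge M\log(49r)$. By Lemma \ref{lem_excess} we have $gb\le3g(r)$, that is, $b(t)\le3(r/t)^Me^{t-r}$. For almost every $t<r_2$ with $b(t)>0$ this gives $b^{-1/M}/t\ge49/3$. As also $b\le1$, we get $Mb^{-1/M}/t\ge\max(10,M/t)\ge5+M/(2t)$. Thus, almost everywhere on $(0,r_2)$,
\[
	2g'b+\frac gt\Theta(b)=gb\Big(\frac Mt-2\Big)+\frac{Mg}t\,b^{1-1/M}\ge gb\Big(\frac{3M}{2t}+3\Big).
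\]
Take $\eta=\min\{1,\delta(e^{r_2-t}-1)_+\}$ in \eqref{eq_E2}. This function equals $1$ on $[0,r_1]$, vanishes on $[r_2,\infty)$, and satisfies $\eta'\ge-\eta-\delta$. We obtain
\begin{equation}\label{eq_left}
	\int_0^{r_1}gb\Big(\frac{3M}{2t}+1\Big)dt\le E+2\delta m.
\end{equation}

{\bf Step 2: sections above $r$.} Take $\eta=(1-r/t)_+$ in \eqref{eq_E2} and drop the term with $\Theta$. Since $\int(\eta g)'=0$ and $\eta'\le1/r$,
\begin{equation}\label{eq_right}
	E\ge-2\int_r^\infty(\eta g)'(1-b)\ge\int_r^\infty g(1-b)\Big(\eta-\frac2r\Big)=\frac rML_+-\frac{2m}r .
\end{equation}

{\bf Step 3: the bound $m\le4rE$.} If $b\le\frac23$ almost everywhere on $(r_1,r)$, then $\int_{r_1}^rgb\le3rE$ by \eqref{eq_E1}. Together with \eqref{eq_left} this gives $m\le(3r+1)E+2\delta m$.

Otherwise there is a Lebesgue point $s\in(r_1,r)$ of $b$ with $b(s)>\frac23$. Let $H:=\{t>r:b(t)<\frac13\}$, and let $t\in H$ be a Lebesgue point. Use \eqref{eq_E2} with $\eta=g(t)\zeta/g$, where $\zeta$ is a trapezoidal function supported in $[s,t]$ and tending to $\ind_{(s,t)}$. This is allowed because $g$ decreases on $[s,t]$. In the limit,
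\[
	E\ge2g(t)\big(b(s)-b(t)\big)\ge\tfrac23g(t).
\]
Hence $\int_Hg\le2\operatorname{ess\,sup}_Hg\le3E$. On $(r,\infty)\setminus H$ we have $1-b\le3b(1-b)$. By \eqref{eq_E1} and \eqref{eq_right},
\[
	m=r\int_r^\infty\frac gt(1-b)\,dt+\frac rML_+\le3rE+3E+E+\frac{2m}r .
\]
In both cases $m\le(3r+4)E+2m/r$. Since $r\ge12$, this implies $m\le4rE$.

{\bf Step 4: conclusion.} By \eqref{eq_right} and Step 3, $L_+\le9ME/r\le E/9$. By \eqref{eq_left}, Step 3 and $r_1\ge\frac{39}{40}r$,
\[
	L_-\le M\int_0^{r_1}\frac{gb}t\,dt+M\Big(\frac1{r_1}-\frac1r\Big)m\le\frac23(E+2\delta m)+\frac{r}{10r_1}E\le\frac79E+\frac19E .
\]
Therefore $L_-+L_+\le E$, which is the inequality $\nu^+(A)\ge g(r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bae} A. Baernstein II, \emph{Symmetrization in Analysis}, Cambridge University Press, 2019.

\bibitem{BVV} M.-F. Bidaut-V\'eron and L. V\'eron, Nonlinear elliptic equations on compact Riemannian manifolds and asymptotics of Emden equations, \emph{Invent. Math.} 106 (1991), 489--539.

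\bibitem{BL} B. Bollob\'as and I. Leader, Compressions and isoperimetric inequalities, \emph{J. Combin. Theory Ser. A} 56 (1991), 47--62.

\bibitem{Bor} C. Borell, Convex set functions in $d$-space, \emph{Period. Math. Hungar.} 6 (1975), 111--136.

\bibitem{BrL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{CRS} X. Cabr\'e, X. Ros-Oton and J. Serra, Sharp isoperimetric inequalities via the ABP method, \emph{J. Eur. Math. Soc.} 18 (2016), 2971--2998.

\bibitem{CM} F. Cavalletti and A. Mondino, Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds, \emph{Invent. Math.} 208 (2017), 803--849.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

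\bibitem{GS} B. Gidas and J. Spruck, Global and local behavior of positive solutions of nonlinear elliptic equations, \emph{Comm. Pure Appl. Math.} 34 (1981), 525--598.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, \emph{Electron. Commun. Probab.} 5 (2000), 119--136.

\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.

\bibitem{Liu} J. Liu, The $L_p$-Gaussian Minkowski problem, \emph{Calc. Var. Partial Differential Equations} 61 (2022), article 28.

\bibitem{MS} A. Mondino and D. Semola, Polya--Szego inequality and Dirichlet $p$-spectral gap for non-smooth spaces with Ricci curvature bounded below, \emph{J. Math. Pures Appl.} 137 (2020), 238--274.

\bibitem{Nak} H. Nakajima, Isoperimetric inequality on a metric measure space and Lipschitz order with an additive error, arXiv:1902.07424.

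\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\bibitem{Str} M. Strzelecka, Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric, arXiv:1606.03342.

\end{thebibliography}

\end{document}
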